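# A Short Proof of the Shattering Criterion for Sign-Constrained Perceptrons

Claude

*Autonomous unpublished manuscript*

A perceptron whose weights have prescribed signs is a basic model for a neuron with fixed excitatory and inhibitory inputs. Legenstein and Maass (2008) gave a criterion for when such a perceptron can realize all dichotomies of a linearly independent set of patterns. Their proof combines Farkas's lemma with a norm estimate and a separate argument about ranks. This note derives the criterion from a single induction, whose only operation is to choose a point on a line segment. No separation or duality theorem is used. The published statement tacitly assumes positive thresholds and is false without that assumption. We prove it in full for positive thresholds and also prove the exact criterion for arbitrary thresholds. The same induction removes the hypothesis of linear independence and yields the VC-dimension.

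## 1 Introduction

A perceptron with weights $\mathbf w\in\mathbb R^n$ and threshold $\theta\in\mathbb R$ gives a pattern $\mathbf x$ the label $\varphi(\mathbf w^T\mathbf x-\theta)$, where $\varphi$ equals $1$ on $[0,\infty)$ and $-1$ on $(-\infty,0)$. With free weights, it can realize every dichotomy $h:S\to\{-1,1\}$ of a linearly independent set $S$. Under Dale's law, however, each weight has a fixed sign. For $\mathbf s\in\{-1,1\}^n$, the admissible weights form the orthant

$$\mathbb R^n_{\mathbf s}=\{\mathbf w\in\mathbb R^n \mid s_jw_j\ge 0\text{ for all }j\}.$$

We write $\mathcal H^n_{\mathbf s}$ for the class of perceptrons with $\mathbf w\in\mathbb R^n_{\mathbf s}$ and $\theta\in\mathbb R$. The class *shatters* $S$ if it realizes every dichotomy of $S$.

Amit, Wong, and Campbell (1989) showed that every dichotomy that is realizable under sign constraints can also be learned. Amit, Campbell, and Wong (1989) found that the constraints halve the asymptotic storage capacity for random patterns. Neither result decides whether a particular set is shattered.

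That question is the subject of the main theorem of Legenstein and Maass (2008), cited below as LM. They state it geometrically (LM theorem 3) and algebraically (LM theorem 4). Their proof of necessity first uses Farkas's lemma to place a ball inside a certain cone, and then converts the ball into a weight vector with enough nonzero entries. It is the only earlier proof that we know of.

We obtain the weight vector directly, from the folklore fact that a convex set meeting every orthant contains the origin. Neither this fact nor its proof is claimed as new. Lawrence (1983) studied which orthants a convex set can meet, and induction on slices by coordinate hyperplanes is a standard tool in that theory (see Bandelt, Chepoi, Dress, & Koolen, 2026, proof of theorem 4). Jia, Polyanskiy, and Rakhlin (2025, proposition 9) give a related statement about convex function classes. What shortens the proof is to apply the fact to perceptrons *all of whose weights are nonzero*. Under sign constraints these form a convex set, and for them the rank condition of LM holds automatically.

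Section 2 states the convexity lemma, section 3 the criterion, and section 4 its extension to arbitrary finite sets. Appendixes A and B contain the entire proof of the criterion.

## 2 Shattering by a Convex Class of Functions

**Definition 1.** *A real-valued function $f$ realizes a dichotomy $h$ of $S$ if $\varphi(f(\mathbf x))=h(\mathbf x)$ for all $\mathbf x\in S$. A set $F$ of functions shatters $S$ if each dichotomy of $S$ is realized by a member of $F$.*

**Lemma 1.** *If a convex set $F$ of real-valued functions shatters a finite set $S$, then some $f\in F$ vanishes on all of $S$.*

The idea is to handle one point at a time. Take two functions whose labels on $S$ differ only at $\mathbf p$. Moving from one to the other, we reach the value $0$ at $\mathbf p$ without disturbing any other label. The formal proof is in appendix A.

## 3 A Criterion for Shattering Linearly Independent Patterns

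Fix $\mathbf s\in\{-1,1\}^n$ and a linearly independent set $S=\{\mathbf x(1),\dots,\mathbf x(m)\}\subseteq\mathbb R^n$, where $1\le m\le n$. Let $X$ be the $m\times n$ matrix with rows $\mathbf x(i)^T$, and let $\mathbf 1\in\mathbb R^m$ be the all-ones vector. As in LM, $R_{\mathbf v}(X)$ denotes the set of columns of $X$ whose index $j$ satisfies $v_j\ne0$. Put

$$C=\{X\mathbf w\mid \mathbf w\in\mathbb R^n_{\mathbf s}\}.$$

This is the cone that LM call $C_{(X\cdot D_{\mathbf s})}$.

**Definition 2.** *A vector $\mathbf v\in\mathbb R^n$ is strict if $s_jv_j>0$ for all $j$.*

According to LM theorem 3, $S$ is shattered exactly when $C$ contains a ball around $\mathbf 1$. According to LM theorem 4, it is shattered exactly when $X\mathbf v=\mathbf 1$ has a solution $\mathbf v\in\mathbb R^n_{\mathbf s}$ for which $R_{\mathbf v}(X)$ contains $m$ linearly independent vectors.

Both statements need a qualification. Let $\mathbf s=(1,\dots,1)$ and $S=\{-\mathbf e_1,\dots,-\mathbf e_n\}$, where the $\mathbf e_j$ are the unit vectors. Any dichotomy $h$ is realized by $w_j=(1-h(-\mathbf e_j))/2$ and $\theta=-1/2$. But $X=-I$, so $\mathbf 1\notin C$. The discrepancy arises because LM definition 1 allows all real thresholds, while LM appendix C takes them to be positive. We therefore keep track of the sign $\sigma$ of the threshold.

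**Theorem 1.** *For each $\sigma\in\{-1,1\}$, the following are equivalent:*

- *(a) $S$ is shattered by the perceptrons with $\mathbf w\in\mathbb R^n_{\mathbf s}$ and $\sigma\theta>0$.*
- *(b) $X\mathbf v=\sigma\mathbf 1$ for some strict $\mathbf v$.*
- *(c) $X\mathbf v=\sigma\mathbf 1$ for some $\mathbf v\in\mathbb R^n_{\mathbf s}$ such that $R_{\mathbf v}(X)$ contains $m$ linearly independent vectors.*
- *(d) $C$ contains a ball around $\sigma\mathbf 1$.*

*Moreover, the whole class $\mathcal H^n_{\mathbf s}$ shatters $S$ if and only if these conditions hold for at least one value of $\sigma$.*

For $\sigma=1$, the equivalences (a)⇔(d) and (a)⇔(c) are LM theorems 3 and 4 with the assumption on thresholds made explicit, and (c)⇔(d) contains LM lemma 1. Condition (b) appears in LM only for $m=n$ (their corollary 1).

The main step is (a)⇒(b). A small perturbation makes any admissible weight vector strict, so lemma 1 supplies a hyperplane through all of $S$ with a strict normal vector. After scaling, this normal vector is $\mathbf v$. The easy steps (c)⇒(d)⇒(a) follow LM. Appendix B gives the details.

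In the case of most biological interest, no qualification is needed.

**Corollary 1.** *Suppose that some pattern lies in $\mathbb R^n_{\mathbf s}$, as happens when weights and inputs are nonnegative. Then LM theorems 3 and 4 hold as printed, with arbitrary real thresholds.*

Indeed, such a pattern satisfies $\mathbf x(i)^T\mathbf v\ge0$ for every $\mathbf v\in\mathbb R^n_{\mathbf s}$, which rules out $\sigma=-1$.

## 4 Arbitrary Sets of Patterns and the VC-Dimension

Stated in terms of hyperplanes, the criterion applies to every finite set.

**Theorem 2.** *A finite set $S\subseteq\mathbb R^n$ is shattered by $\mathcal H^n_{\mathbf s}$ if and only if it is affinely independent and lies on a hyperplane with a strict normal vector.*

This is proved in appendix C. The largest affinely independent subsets of any hyperplane in $\mathbb R^n$ have exactly $n$ points, so we recover LM theorem 1 as well.

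**Corollary 2.** *The VC-dimension of $\mathcal H^n_{\mathbf s}$, that is, the largest size of a shattered set, is $n$.*

## 5 Discussion

LM prove necessity in the order (a)⇒(d)⇒(c). Their first step requires an $m\times2^m$ matrix of outputs, Farkas's lemma, and an $L_1$ estimate for the dual vector. Their second requires an auxiliary cone, a factorization of its matrix through $X$, and a positivity argument by contradiction. In the order (a)⇒(b)⇒(c), the first step is lemma 1 and the second is the equality of row rank and column rank.

One could also reach (b) through the theorem of the alternative of Stiemke (1915), but the work would then lie in that theorem. The induction used here constructs no dual vector and does not require the convex set to be closed or polyhedral. This is why it applies directly to the open set of strict weights.

## Appendix A: Proof of Lemma 1

We use induction on $|S|$. If $S$ is empty, any member of $F$ that realizes the empty dichotomy will do.

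Otherwise pick $\mathbf p\in S$ and consider the convex set $F_0=\{f\in F\mid f(\mathbf p)=0\}$. Given a dichotomy of $S\setminus\{\mathbf p\}$, choose $f,g\in F$ that both realize it and satisfy $f(\mathbf p)\ge0>g(\mathbf p)$. Every convex combination of $f$ and $g$ realizes it too, and one of these combinations vanishes at $\mathbf p$. Thus $F_0$ shatters $S\setminus\{\mathbf p\}$. By induction some member of $F_0$ vanishes on $S\setminus\{\mathbf p\}$, and hence on $S$. ∎

## Appendix B: Proof of Theorem 1

*Weights can be made strict.* Suppose that $\mathbf w\in\mathbb R^n_{\mathbf s}$ and $\theta$ realize a dichotomy of a finite set. Lower $\theta$ slightly, so that no pattern lies on the hyperplane, and then add a small positive multiple of $\mathbf s$ to $\mathbf w$. Now $\mathbf w$ is strict, no label has changed, and a nonzero threshold has kept its sign.

*(a)⇒(b).* The functions $\mathbf x\mapsto\mathbf w^T\mathbf x-\theta$ with $\mathbf w$ strict and $\sigma\theta>0$ form a convex set, which shatters $S$ by the preceding paragraph. By lemma 1, one of them satisfies $X\mathbf w=\theta\mathbf 1$. Take $\mathbf v=\mathbf w/|\theta|$.

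*(b)⇒(c).* For strict $\mathbf v$, the set $R_{\mathbf v}(X)$ consists of all columns of $X$, and $X$ has rank $m$.

*(c)⇒(d).* Vary the $m$ entries of $\mathbf v$ that belong to the independent columns, keeping the others fixed. These entries are nonzero, so small variations stay in $\mathbb R^n_{\mathbf s}$. Since $X\mathbf v$ is an invertible affine function of these entries, the resulting values cover a ball around $\sigma\mathbf 1$.

*(d)⇒(a).* Regard a dichotomy as a vector $\mathbf h\in\{-1,1\}^m$. For small $\epsilon>0$ there is $\mathbf w\in\mathbb R^n_{\mathbf s}$ with $X\mathbf w=\sigma\mathbf 1+\epsilon\mathbf h$. With threshold $\theta=\sigma$, it realizes $\mathbf h$.

*Arbitrary thresholds.* Condition (a), for either $\sigma$, implies that $\mathcal H^n_{\mathbf s}$ shatters $S$. Conversely, suppose that $\mathcal H^n_{\mathbf s}$ shatters $S$. Lemma 1, applied with $\mathbf w$ strict and $\theta$ unrestricted, gives a strict $\mathbf w$ with $X\mathbf w=\theta\mathbf 1$. We may assume $\theta\neq0$: otherwise solve $X\mathbf u=\mathbf 1$, which is possible since $X$ has rank $m$, and pass to $(\mathbf w+\epsilon\mathbf u,\epsilon)$ for small $\epsilon>0$. Then $\mathbf v=\mathbf w/|\theta|$ satisfies (b) with $\sigma=\theta/|\theta|$. ∎

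## Appendix C: Proof of Theorem 2

Suppose that $S=\{\mathbf x(1),\dots,\mathbf x(m)\}$ is shattered. By the first paragraph of appendix B, it is shattered by the convex set of affine functions with strict weights. Lemma 1 gives the required hyperplane.

Affine independence follows by the classical argument of Radon (1921). Suppose that $\sum_i a_i\mathbf x(i)=\mathbf 0$ and $\sum_i a_i=0$, with some $a_i>0$. Then $\sum_i a_if(\mathbf x(i))=0$ for every affine $f$. But shattering provides an affine $f$ that is negative at exactly those $\mathbf x(i)$ with $a_i>0$, and for this $f$ the sum is negative, a contradiction.

Conversely, let $S$ be affinely independent, and let $f$ be an affine function with strict weights that vanishes on $S$. For each dichotomy $h$, affine independence gives an affine function $g$ that equals $h$ on $S$. For small $\epsilon>0$, the function $f+\epsilon g$ has strict weights and equals $\epsilon h$ on $S$, so it realizes $h$. ∎

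## References

Amit, D. J., Campbell, C., & Wong, K. Y. M. (1989). The interaction space of neural networks with sign-constrained synapses. *J. Phys. A: Math. Gen., 22*, 4687–4693.

Amit, D. J., Wong, K. Y. M., & Campbell, C. (1989). Perceptron learning with sign-constrained weights. *J. Phys. A: Math. Gen., 22*, 2039–2045.

Bandelt, H.-J., Chepoi, V., Dress, A., & Koolen, J. (2026). *Geometry of ample/lopsided sets*. arXiv:2603.27835.

Jia, Z., Polyanskiy, Y., & Rakhlin, A. (2025). *A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity*. arXiv:2509.20618.

Lawrence, J. (1983). Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics, 104*(1), 155–173.

Legenstein, R., & Maass, W. (2008). On the classification capability of sign-constrained perceptrons. *Neural Computation, 20*(1), 288–309.

Radon, J. (1921). Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. *Mathematische Annalen, 83*, 113–115.

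Stiemke, E. (1915). Über positive Lösungen homogener linearer Gleichungen. *Mathematische Annalen, 76*, 340–342.
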